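# How Much to Smooth: Equilibrium Storage Choices of Competing Renewable Energy Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage lets a renewable energy supplier decide how random its output will be. Zhao, Wang, Huang and Lin studied this decision in a pay-as-bid local energy market where the only options are complete smoothing and none. They found that storage can compete all revenue away. We keep their market, for one delivery hour, and let each supplier commit to *any* mean-preserving contraction of its output. Each unit of discharged energy costs less than the shortfall penalty.

For two suppliers with arbitrary continuous generation distributions on intervals starting at zero, any demand, and zero marginal storage cost, we construct a pure storage equilibrium. One supplier smooths completely. The other firms up a block whose size solves an explicit one-dimensional problem. If demand is below each supplier's conditional value at risk, pure equilibria also exist for small positive costs, and in each of them exactly one supplier firms up the whole demand.

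Partial smoothing reverses the effect of storage on competition. For two identical suppliers with a power-law lower tail and sufficiently low demand, every equilibrium multiplies each revenue by more than $e$ and the consumers' bill by more than two, relative to no storage. Finally, any number of identical suppliers can sustain the price cap on an explicit range of demands where a large market without storage is competitive.

## I. Introduction

### A. Background and motivation

A renewable energy supplier sells electricity a day ahead and pays a penalty if it later fails to deliver. At a fixed price, its best offer is a quantile of its generation [2], and storage is valuable because it reduces the penalty [3]. Under competition, storage also changes the supplier's offers, and hence the prices of its rivals.

Zhao, Wang, Huang and Lin [1] modeled this effect as a three-stage game of storage investment, price-quantity bidding, and purchase. In their model, an investor must flatten its output to the mean. If demand is low and both suppliers invest, both earn nothing, whereas random generation always earns something. They concluded that uncertainty can protect suppliers from competition, and left variable storage with incomplete smoothing as an open problem.

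A supplier that suffers from complete smoothing would smooth less if it could. The all-or-nothing model therefore does not settle *how much randomness competing suppliers choose to remove, and who benefits*. This question has two difficulties. A strategy is now a probability distribution, and the ensuing price equilibrium is typically mixed.

### B. Main results and contributions

We consider two storage technologies. Under the *flexible* technology, a supplier commits to any mean-preserving contraction of its generation. Under the *size-only* technology, it commits only to an amount of storage, which it operates to minimize its penalty. The first three results hold for both.

- First, *the duopoly has an explicit pure storage equilibrium whenever the marginal storage cost is zero* (Theorem 1). This holds at every demand, without symmetry or shape conditions on the distributions. Zero marginal cost describes suppliers that already own the storage of [1] and may use it as they wish.
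- Second, *suppliers specialize, even when they are identical* (Theorem 2). Suppose demand is below each supplier's conditional value at risk and storage costs are small. Then pure equilibria exist. In all of them, one supplier firms up the whole demand and the other firms up a strictly smaller, positive block.
- Third, *at low demand, storage raises profits and the consumers' bill* (Theorem 3). This holds for two identical suppliers with a power-law lower tail, in every pure or mixed equilibrium, and for every storage cost below the penalty. In the same regime, complete smoothing by both gives zero revenue.
- Fourth, *flexible storage can sustain the price cap among arbitrarily many suppliers* (Theorem 4). For identical suppliers, we find the lowest demand at which this is possible. At that demand, uniform generation gives twice the price of a large market without storage.

We also answer a question raised in [1]: the all-or-nothing game between heterogeneous suppliers can have no pure equilibrium (Proposition 3).

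The closest earlier models are those of capacity choice followed by price competition [5], [6], including versions for storage operators [7] and for capacity that can be exceeded at a constant extra cost [8]. There a firm chooses one number and can make itself as small as it likes, which softens its rival [9]. Here a supplier chooses a whole supply curve, and smoothing can only lower its delivery cost. It therefore cannot become arbitrarily small. The equilibrium in Theorem 4 is the counterpart of the one in [6]. Theorems 1–3 cover demands at which that outcome is infeasible.

The market of [1] is compared with uniform pricing in [4], for fixed generation distributions. Another line of work studies storage that arbitrages prices over time [15]–[17]. There, with linear prices, competition among many operators restores efficiency [16], [17]. Strategic arbitrage can also reduce welfare [18].

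Our key technical step shows that, among all ways of smoothing, a firm block best raises the rival's guaranteed revenue (Lemma 2). This yields a sharp bound on the product of the two revenues. Three borrowed ideas enter the proof.

- We express revenues through a critical price, as in [5], [10] and the "reach" of all-pay contests [11].
- The product is modeled on the ordinal potential of Cournot competition [12].
- The flexible block is the lower-censorship rule of information design [13]. Convex-order constraints are used to study price competition in [14].

Sections II and III give the model. Sections IV–VI solve the three stages backward. Section VII gives examples, Section VIII treats the oligopoly, and Section IX concludes. Proofs are in the appendices.

## II. System Model

### A. Suppliers, consumers, and the market

We consider one delivery hour of the market in [1]. There are two suppliers, $i$ and $j$, except in Section VIII. Consumers have a deterministic, inelastic demand $D>0$. The price cap is normalized to $1$, and unserved demand is bought from the grid at a higher price. Each unit that is sold but not delivered incurs the penalty $\lambda>1$.

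**Assumption 1.** The generation $X_i$ has support $[0,\bar X_i]$, mean $\mu_i$, and a continuous distribution function $F_i$.

For a bounded random output $Y\ge 0$ and $0<p\le\lambda$, define
$$H_Y(x)=\mathbb E(x-Y)^+,\qquad q_Y(p)=F_Y^{-1}(p/\lambda),\qquad Q_Y(p)=\int_0^p q_Y(t)\,dt .$$
Here $F_Y^{-1}$ is the left-continuous quantile function. Thus $H_Y$ is the expected shortfall, and $q_Y(p)$ maximizes $px-\lambda H_Y(x)$. We write $H_i,q_i,Q_i$ when $Y=X_i$. Let
$$K_i=\min(\mu_i,D),\qquad \kappa_i=Q_i(1)=\mathbb E[X_i\mid X_i\le F_i^{-1}(1/\lambda)]<\mu_i .$$
The number $\kappa_i$ is the lower-tail conditional value at risk of $X_i$ at level $1/\lambda$.

### B. Storage investment

A *smoothing* of $X_i$ is an output $Y$ that is smaller than $X_i$ in the convex order. Equivalently, $Q_Y\ge Q_i$ on $[0,\lambda]$, with equality at $\lambda$ [23, Sec. 3.A]. Its *firm level* is its essential infimum. Its *throughput* is
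$$T_i(Y)=\int_0^1\big(F_Y^{-1}(u)-F_i^{-1}(u)\big)^+du,$$
the least expected discharge that turns $X_i$ into $Y$.

**Assumption 2.** The smoothing $Y$ costs $\gamma_iT_i(Y)$, where $0\le\gamma_i<\lambda$.

Storage is lossless and balances in expectation, as in the market model of [1]. We measure its size by throughput and do not track the state of charge. Since $(x-X_i)^+\le(x-Y)^++(Y-X_i)^+$, we have
$$T_i(Y)\ge H_i(x)-H_Y(x)\quad\text{for all }x. \tag{1}$$

Each technology contains a *block* $Y_i^k$ for every $k\in[0,\mu_i]$, with a threshold price $\tau_i(k)$.

*1) Flexible technology.* Every smoothing is admissible. Choose $\theta$ with $\mathbb E[X_i\mid X_i\le\theta]=k$. The block equals $k$ when $X_i\le\theta$ and equals $X_i$ otherwise. Put $\tau_i(k)=\lambda F_i(\theta)$. The ratio $Q_i(p)/p$ is strictly increasing and equals $k$ at $\tau_i(k)$, so
$$Q_{Y_i^k}(p)=\max\{kp,\;Q_i(p)\}. \tag{2}$$

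*2) Size-only technology.* Only the blocks $Y_i^k=\min(\max(X_i,k),u)$ are admissible. The level $u\in[\mu_i,\bar X_i]$ preserves the mean and decreases in $k$. Put $\tau_i(k)=\lambda F_i(k)$. The expected shortfall is $\max\{0,\,H_i(x)-H_i(k),\,x-\mu_i\}$. By (1) and Jensen's inequality, no smoothing with throughput $H_i(k)$ does better at any $x$. Hence this technology needs no commitment to an operating rule.

Both technologies have the following properties.

- **(B1)** The law of $Y_i^k$ is weakly continuous in $k$. Also $Y_i^0=X_i$, $Y_i^{\mu_i}\equiv\mu_i$, and $T_i(Y_i^k)=H_i(k)$.
- **(B2)** $q_{Y_i^k}\ge k$, with equality on $(0,\tau_i(k)]$.
- **(B3)** If $k<\mu_i$, every admissible $Y$ has $q_Y(p)>k$ for $p>\tau_i(k)$. If $k<\kappa_i$, then $\tau_i(k)<1$.

For (B3), use $q_Y(p)\ge Q_Y(p)/p\ge Q_i(p)/p$ in the flexible case, and $q_Y\ge\min(q_i,\mu_i)$ in the size-only case.

## III. Three-Stage Game-Theoretic Model

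- **Stage I.** The suppliers simultaneously choose admissible smoothings $Y_i$. These choices become public.
- **Stage II.** Each supplier bids a price $p\in[0,1]$ and a quantity that maximizes $py-\lambda H_{Y_i}(y)$ over $y\in[0,D]$.
- **Stage III.** Consumers buy at the bid prices so as to minimize their bill.

The quantities in Stage II are the weakly dominant ones of [1, Theorem 1]. Define the *supply curve* $s_i=\min(q_{Y_i},D)$, with $s_i(0)=0$. The quantities allowed at price $p$ form the interval $[s_i(p),s_i(p+)]$. We write $s_i^k$ for the supply curve of $Y_i^k$.

The *revenue* $\pi_i$ is expected sales income minus expected penalty. The *profit* is $\pi_i-\gamma_iT_i(Y_i)$. A *storage equilibrium* is the Stage I part of a subgame perfect equilibrium. It is *pure* if no supplier randomizes in Stage I. Bids may always be mixed.

## IV. Solution of Stage III

Consumers buy in increasing order of price. As in [1], tied suppliers are served in an order that maximizes their total revenue, chosen uniformly among such orders.

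A supplier that bids $p$ and faces residual demand $r\le D$ earns
$$w_i(p,r)=\max_{0\le x\le r}\{px-\lambda H_{Y_i}(x)\}=\int_0^p\min(s_i(t),r)\,dt. \tag{3}$$
The first equality follows from concavity and the second from the envelope theorem. A supplier that is served first earns
$$W_i(p)=w_i(p,D)=p\,s_i(p)-\lambda H_{Y_i}(s_i(p)). \tag{4}$$

Since $Q_{Y_i}\ge Q_i>0$, we have $s_i>0$ on $(0,1]$, so $W_i$ is strictly increasing. By (3), $w_i(p,r)/p$ is nondecreasing in $p$, and $w_i(p,r)/r$ is nonincreasing in $r$. Since $Q_{Y_i}(p)\le p\mu_i$,
$$w_i(p,r)\le p\min(K_i,r). \tag{5}$$

## V. Equilibrium Analysis of Stage II

### A. Equilibrium revenues

Against a mixed bid $(P,Z)$ of its rival, let
$$U_i(p)=\mathbb E\,w_i\big(p,\;D-Z\mathbf 1\{P<p\}\big)$$
be supplier $i$'s revenue at price $p$ if it wins all ties.

**Definition 1 (value and reach).** The *value* $V_i$ is the infimum of $\sup_{p\in[0,1]}U_i(p)$ over the rival's mixed bids. We write $V_i(s)$ when the rival has supply curve $s$. The *reach* is $l_i=W_i^{-1}(V_i)$.

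**Proposition 1 (equilibrium revenues).** Stage II has an equilibrium for any number of suppliers. With two suppliers, every equilibrium gives
$$\pi_i=W_i(l),\qquad l=\max(l_1,l_2),$$
and $l$ is the lowest point of both price supports. Values and revenues are weakly continuous in the laws of $Y_1$ and $Y_2$.

A supplier can thus raise the lowest price in two ways. It can strengthen its own position, or it can leave more to its rival.

### B. Reach of a supplier with firm output

Let $0<K\le D$. Put $h_K(y)=(D-y)^+/(y+K-D)$ for $y>D-K$, and $h_K(y)=\infty$ otherwise. For a nondecreasing curve $s$ with values in $[0,D]$, define
$$J(m;s,K)=\int_m^1\frac{h_K(s(p))}{p^2}\,dp,\qquad \phi(s;K)=\min\{m\in[0,1]:J(m;s,K)\le1\}.$$

**Lemma 1 (explicit reach).** A supplier with the constant supply curve $K$ has value $K\phi(s;K)$ against $s$. A supplier $j$ with any smoothing satisfies
$$V_j(s)\le K_j\,\phi(s;K_j)\qquad\text{and}\qquad l_j\ge\phi(s_i;D).$$

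We abbreviate $\phi_i(k)=\phi(s_i^k;K_j)$. This is the reach of a completely smoothed rival against the block $k$. It is continuous in $k$ by Proposition 1. It is positive for $0<k<K_i$, because $J$ then diverges at $0$.

### C. Reduction to blocks

**Lemma 2 (blocks bound the rival's value).** Consider any admissible smoothings with $l_j>0$. If $k\le K_i$ and $W_i(l_j)/l_j\le k\le s_i(l_j)$, then
$$V_j\le K_j\,\phi_i(k).$$

The left side depends on two arbitrary smoothings, and the right side on a single number. This makes Stage I tractable.

## VI. Equilibrium Analysis of Stage I

All results in this section hold for both technologies.

### A. Pure equilibrium at zero marginal storage cost

Define
$$B_i=K_j\max_{0\le k\le K_i}k\,\phi_i(k)>0,$$
and label the suppliers so that $B_1\ge B_2$.

**Theorem 1 (explicit pure equilibrium).** Every pair of admissible smoothings satisfies
$$\pi_1\pi_2\le B_1\,l. \tag{6}$$
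Suppose $\gamma_1=\gamma_2=0$, and let $k^*$ maximize $k\phi_1(k)$ on $[0,K_1]$. Then $Y_1=Y_1^{k^*}$, $Y_2\equiv\mu_2$ is a pure storage equilibrium. It attains equality in (6), with
$$l=\phi_1(k^*),\qquad \pi_1=k^*l,\qquad \pi_2=K_2\,l.$$

The index $B_i$ assigns the roles. The supplier with the larger index limits its firm output to hold prices up. Its rival benefits from those prices without limiting anything.

### B. Impact of storage cost

Define $g_i=\max_{0\le k\le K_i}\{k\,\phi(s_i^k;D)-\gamma_iH_i(k)\}$.

**Proposition 2 (guaranteed profit).** A possibly mixed storage equilibrium always exists. In every storage equilibrium, supplier $i$'s expected profit is at least $g_i$.

**Theorem 2 (specialization).** Let $D<\min(\kappa_1,\kappa_2)$. There is $\gamma_0>0$ such that the following hold whenever $\gamma_1,\gamma_2\in[0,\gamma_0)$.

1. If $k$ attains $g_1$, then $(Y_1^k,Y_2^D)$ is a pure storage equilibrium.
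2. In every pure storage equilibrium, one supplier $j$ has firm level at least $D$. The other supplier $i$ has a firm level $k\in(0,D)$ that attains $g_i$. Their revenues are $D\phi_i(k)$ and $k\phi_i(k)$, respectively.

At these demands, the all-or-nothing game has no pure equilibrium in which both suppliers invest, even when storage is free [1, Proposition 7]. With partial smoothing and cheap storage, both use storage in every pure equilibrium.

### C. Impact of low demand

**Theorem 3 (storage raises profits and the bill).** Consider two identical suppliers with cost $\gamma\in[0,\lambda)$. Suppose $F(x)\sim cx^\alpha$ as $x\downarrow0$, for some $c,\alpha>0$. Let $\rho=(1+1/\alpha)^\alpha$ for the flexible technology, and $\rho=1$ for the size-only technology.

As $D\downarrow0$, the following expected amounts hold in units of $N=\lambda DF(D)$. The errors are $o(1)$, uniformly over all pure and mixed storage equilibria.

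| | Without storage | In every storage equilibrium |
|---|---|---|
| Revenue of each supplier | at most $\frac{\alpha}{\alpha+1}$ | $\rho$ |
| Profit of each supplier | at most $\frac{\alpha}{\alpha+1}$ | $\rho-\frac{\gamma}{\lambda(\alpha+1)}$ |
| Consumers' bill | at most $\frac{2\alpha+1}{\alpha+1}$ | at least $2\rho$ |

Hence storage strictly raises all three for sufficiently small $D$. Under the flexible technology, it multiplies each revenue by more than $e$ and the bill by more than $2$.

For a density that is continuous and positive at zero, $\alpha=1$. The limiting factors for revenue and the bill are then at least $4$ and $8/3$ under the flexible technology. They are at least $2$ and $4/3$ under the size-only technology.

The reason is that a supplier can firm up slightly less than $D$. The small remainder is worth much to its rival at the price cap, so the rival will not cut its price far. This effect relies on inelastic demand and on a cap that is high relative to competitive prices, as in [19].

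## VII. Examples

### A. Uniform generation

Let both generations be uniform on $[0,81]$. Take $\lambda=3/2$, $D=8$, $\gamma_i=0$, and the flexible technology. Then $q_i(p)=54p$, $\kappa_i=27$, and $\tau_i(k)=k/27$.

For $4\le k<8$, the curve $s_i^k$ jumps from $k$ to $D$ at $\tau_i(k)$. Hence
$$\frac1{k\phi_i(k)}=\frac{27}{k^2}+\frac1{8-k}.$$
This convex function has its minimum $5/4$ at $k=6$. For $k<4$, we have $s_i^k=D$ above the price $4/27$, so $k\phi_i(k)\le16/27<4/5$.

Theorem 2 gives the last row below. The first row uses the no-storage bounds in the proof of Theorem 3.

| Storage choices | Revenues | Consumers' bill |
|---|---|---|
| No storage | at most $16/27$ each | at most $16/9$ |
| Both smooth completely | $0$ and $0$ | $0$ |
| Any pure equilibrium | $4/5$ and $16/15$ | at least $28/15$ |

### B. All-or-nothing storage with heterogeneous suppliers

In [1], supplier $i$ chooses between $X_i$ and the constant $\mu_i$, where the latter has a fixed cost $C_i$. Existence of a pure equilibrium for heterogeneous suppliers was left open there.

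**Proposition 3 (no pure all-or-nothing equilibrium).** There are distributions with positive densities on $[0,\bar X_i]$, and costs $C_1,C_2>0$, for which this game has no pure equilibrium.

## VIII. Extensions: An Oligopoly Model

Now let there be $n\ge2$ suppliers with the flexible technology.

**Theorem 4 (sustaining the price cap).**

1. If all suppliers bid the cap in some Stage II equilibrium, then $D\ge\sum_i\kappa_i$.
2. Let $k_i\in[\kappa_i,\mu_i]$ satisfy $\sum_ik_i=D$ and
$$1-\frac{k_i}{\max_jk_j}\le\gamma_iF_i(k_i)\le1\quad\text{for all }i.$$
Then the blocks $Y_i^{k_i}$, followed by the bids $(1,k_i)$, are the outcome of a subgame perfect equilibrium. This holds whichever Stage II equilibria follow deviations.
3. Let the suppliers be identical and $D=nd$, where $\kappa\le d\le\mu$ and $\lambda F(d)<1$. Then the cap is an equilibrium price for every $n\ge2$ and every $\gamma\in[0,\lambda)$. Without storage, the expected average price tends to $\lambda F(d)$ as $n\to\infty$, uniformly over equilibria.

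The range in part 3 is a nondegenerate interval, and part 1 shows that its lower end is sharp. For uniform generation and $d=\kappa$, we have $\lambda F(d)=1/2$. Storage then doubles the large-market price, although it eliminates every shortfall.

## IX. Conclusion

We studied how much competing renewable energy suppliers smooth their output. At zero marginal storage cost, the duopoly has an explicit pure equilibrium at every demand. Under the conditions of Theorems 3 and 4, the freedom to smooth partially makes storage raise what consumers pay.

Three questions remain open. We have not shown that a pure equilibrium exists for arbitrary positive costs. We have not solved the game with three or more suppliers when $D<\sum_i\kappa_i$. We have also not modeled uncertain demand, or energy limits that couple different hours.

## Appendix A: Proofs of Stage II

### A. Proof of Proposition 1

*Step 1: existence.* A game with compact metric strategy sets and bounded measurable payoffs has a mixed equilibrium under two conditions [20, Proposition 5.1 and Corollary 5.2], [21]. The sum of payoffs must be upper semicontinuous. The game must also be uniformly payoff secure: for each action and $\varepsilon>0$, one replacement action must lose at most $\varepsilon$ against all sufficiently small perturbations of any given rival profile.

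The bid sets are compact. Total revenue is a maximum of continuous functions over the service orders compatible with the prices. Compatibility is a closed condition, so total revenue is upper semicontinuous.

A bid at price $0$ always earns $0$. Replace a bid at $p>0$ by one at $p-\delta$, and perturb the rivals' bids by less than $\delta$. Any rival now served earlier was also served earlier before. So residual demand falls by at most $n\delta$, and revenue by at most $(n+D)\delta$. This proves uniform payoff security.

*Step 2: the lowest price.* Fix a duopoly equilibrium with bids $(P_i,Z_i)$. The revenue at price $p$ is at most $U_i(p)$, with equality unless $P_j$ has an atom at $p$. Since $U_i$ is left-continuous, $\pi_i=\sup U_i\ge V_i$, and $U_i(P_i)=\pi_i$ almost surely.

Let $a_i$ be the lowest point of the support of $P_i$. Then
$$W_i(a_j)=U_i(a_j)\le\pi_i\le W_i(a_i).$$
Hence $a_1=a_2$. Call this point $l$. We obtain $\pi_i=W_i(l)$ and $l\ge\max(l_1,l_2)$. It remains to show that $V_i\ge\pi_i$ for some $i$, and we may assume $l>0$.

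*Step 3: indifference.* Define
$$L_i(p,z)=\int_0^p(s_i(t)+z-D)^+dt,\qquad U_i^+(p)=W_i(p)-\mathbb E[L_i(p,Z_j);\,P_j\le p].$$
Thus $L_i$ is the loss from being served second, and $U_i^+$ is the right limit of $U_i$ on $[0,1)$. We use three facts.

(a) *If both prices have an atom at $p$, then $U_i^+(p)=U_i(p)$ for some $i$.* Otherwise, by independence, there is with positive probability a tie in which whoever is served second loses revenue. Some supplier's bids at $p$ would then earn less than $U_i(p)\le\pi_i$ on average.

(b) *For $p\in(l,1]$, we have $s_1(p)+s_2(p)>D$.* Otherwise $U_1(p)=W_1(p)>\pi_1$. Consequently, an atom of $P_j$ at $p>l$ gives $U_i^+(p)<U_i(p)$.

(c) *If $P_j$ has no mass in $(p,p')\subset(0,1)$, then $U_i^+(p)<\pi_i$, and $P_i$ has no mass there either.* Indeed, $U_i(x)/x$ is nondecreasing on $(p,p']$, so $U_i(x)\le x\pi_i/p'$ there.

Suppose $P_j$ has an atom at $p\in(l,1)$. By (b), $P_i$ has no mass just above $p$, so (c) gives $U_j^+(p)<\pi_j$. By (a) and (b), $P_i$ has no atom at $p$, so $U_j^+(p)=U_j(p)=\pi_j$. This contradiction excludes atoms in $(l,1)$.

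Next, let $(p,p')$ be a maximal open subinterval of $(l,1)$ on which one price, and hence both, has no mass. If $p>l$, then $p$ lies in both supports, and continuity gives $U_i^+(p)=\pi_i$. If $p=l$, both prices have an atom at $l$, and (a) gives the same equality for some $i$. Both cases contradict (c).

Therefore both supports equal $[l,1]$. It follows that $U_i=\pi_i$ on $[l,1]$ and $U_i^+=\pi_i$ on $[l,1)$. At $p=1$, either some price has no atom or (a) applies. So some supplier $i$ satisfies
$$U_i^+(p)=\pi_i\quad\text{for all }p\in[l,1]. \tag{7}$$

*Step 4: that supplier earns its value.* Let $(P',Z')$ be any mixed bid of $j$. The bid set is totally ordered coordinatewise. We can therefore realize both $(P_j,Z_j)$ and $(P',Z')$ as nondecreasing functions of a uniform $\omega\in(0,1)$.

Let $A=\{\omega:P'(\omega)\ge P_j(\omega)\}$. Put $\omega^*=\inf A$ and $p=\inf_AP_j$, taking both equal to $1$ if $A$ is empty. Then $p\in[l,1]$.

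For $\omega>\omega^*$, we have $P'(\omega)\ge p$. For $\omega<\omega^*$, we have $P'(\omega)<P_j(\omega)\le p$, and hence $Z'(\omega)\le Z_j(\omega)$. So against $(P',Z')$, the function $U_i$ at $p$ is at least
$$W_i(p)-\int_0^{\omega^*}L_i(p,Z_j(\omega))\,d\omega\ \ge\ U_i^+(p)=\pi_i,$$
by (7). Thus $V_i\ge\pi_i$.

*Step 5: continuity.* Suppose two rival curves satisfy $s'(p+\varepsilon)\ge s(p+)-\varepsilon$ on $[0,1-\varepsilon]$. Given a mixed bid for $s$, raise its price to $\min(P+\varepsilon,1)$ and offer a quantity allowed by $s'$. By (3), the new $U_i(p)$ exceeds the old $U_i((p-\varepsilon)^+)$ by at most $(D+1)\varepsilon$. Hence $V_i(s')\le V_i(s)+(D+1)\varepsilon$.

Along a weakly convergent sequence of laws, this comparison eventually holds in both directions for each $\varepsilon$. A change in $s_i$ changes $V_i$ by at most its $L^1$ norm. So $V_i$ is continuous. This argument applies to all bounded nonnegative outputs, even without Assumption 1.

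Finally, $W_i$ varies uniformly and is strictly increasing. So the reaches and revenues are continuous too. ∎

### B. Proof of Lemma 1

For the supplier with constant curve $K$,
$$U(p)=p\,(K-M(p)),\qquad M(p)=\mathbb E[(Z+K-D)^+;\,P<p].$$

Suppose $m>0$ and $J(m;s,K)\le1$. Let the rival offer $s(P)$ and use the price density
$$\frac{mK}{p^2(s(p)+K-D)}=\frac{m\,(1+h_K(s(p)))}{p^2},\qquad m<p<1. \tag{8}$$
Its mass is $1-m+mJ(m;s,K)\le1$. Put the remaining mass at $1$. Then $U(p)=K\min(p,m)$. So the value is at most $K\phi(s;K)$.

Conversely, suppose some mixed bid gives $U\le Km$, where $0<m<1$. Then $M(p)\ge\int_m^pmKt^{-2}dt$ for $p\ge m$. The function $\psi(t)=1/(s(t+)+K-D)^+$ is nonincreasing, with values in $(0,\infty]$. Since $Z\le s(P+)$,
$$1\ge\int_{[0,1)}\psi\,dM\ge\int_m^1\psi(t)\frac{mK}{t^2}\,dt=1-m+mJ(m;s,K).$$
The second inequality follows by integrating over the superlevel sets of $\psi$. Thus $m\ge\phi(s;K)$, which proves the formula for the value. The bound on $V_j(s)$ follows from (5).

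For the last claim, take $m\in(l_j,1]$ and a mixed bid of $i$ that gives $U_j\le W_j(m)$. Let $R$ be the residual demand at a price $p\ge m$. The two ratio monotonicities of $w_j$ give
$$W_j(m)\ge\mathbb E\,w_j(p,R)\ge\frac{\mathbb ER}{D}\,W_j(p)\ge\frac{p\,\mathbb ER}{mD}\,W_j(m).$$
So $p\,\mathbb ER\le mD$, which is also trivially true for $p<m$. This bid holds a supplier with constant curve $D$ to $mD$. Hence $\phi(s_i;D)\le m$. Let $m\downarrow l_j$; the case $l_j=1$ is trivial. ∎

### C. Proof of Lemma 2

Write $m=\phi_i(k)$. If $m\ge l_j$, then $V_j=W_j(l_j)\le K_jm$ by (5). So assume $m<l_j$.

We have $s_i<D$ on $(0,l_j)$. Otherwise a bid $(p,D)$ with $p<l_j$ would hold $j$ to $W_j(p)<V_j$. We construct a nondecreasing curve $\hat s$ with
$$\hat s\le\max(k,s_i),\qquad J(m;\hat s,K_j)\le1. \tag{9}$$

*Size-only technology.* Here $Y_i=Y_i^{k_0}$ with $k_0\le W_i(l_j)/l_j\le k$. Take $\hat s=s_i^k$. The first inequality in (9) holds because the upper level $u$ decreases in $k$. The second is the definition of $m$.

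*Flexible technology.* Let $\hat q$ equal $k$ on $(0,l_j]$ and $q_{Y_i}$ above $l_j$. It is nondecreasing because $k\le s_i(l_j)$. Take $\hat s=\min(\hat q,D)$, which satisfies the first inequality.

Since $Q_{Y_i}$ is convex and $Q_{Y_i}(l_j)=W_i(l_j)\le kl_j$, we have $\int_0^p\hat q\ge Q_{Y_i}(p)\ge Q_i(p)$. Also $\int_0^p\hat q\ge kp$, with equality for $p\le l_j$. By (2), $\int_0^p\hat q\ge Q_{Y_i^k}(p)$, with equality at $p=m$. Therefore
$$\int_m^p\hat q\ge\int_m^pq_{Y_i^k}\quad\text{for all }p\in[m,1].$$

For a nondecreasing function $q$,
$$\int_m^t(z-q)^+=\max_{m\le p\le t}\int_m^p(z-q).$$
Hence $\int_m^t(z-\hat q)^+\le\int_m^t(z-q_{Y_i^k})^+$ for all $z$ and all $t\in[m,1]$.

The function $h_{K_j}$ is convex, nonincreasing, lower semicontinuous, and zero above $D$. It is therefore an increasing limit of nonnegative combinations of the functions $y\mapsto(z-y)^+$. The weight $p^{-2}$ is a nonnegative mixture of indicators of intervals $(m,t]$. It follows that
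$$J(m;\hat s,K_j)\le J(m;s_i^k,K_j)\le1.$$

*Comparison of values.* Fix $v\in(0,l_j)$ and let $\varepsilon=(k-s_i(v))^+$. Given a mixed bid $(P,Z)$ for $\hat s$, bid instead $P'=\max(P,v)$ and $Z'=s_i(P'+)$. By (9), $Z'\ge Z-\varepsilon$ whenever $P<1$.

At prices up to $v$, supplier $j$ earns at most $W_j(v)$. At higher prices, it earns at most $\varepsilon$ more than before. Thus
$$V_j\le\max\{W_j(v),\,V_j(\hat s)+\varepsilon\}.$$
The first term is strictly below $V_j$. As $v\uparrow l_j$, left continuity of $s_i$ gives $\varepsilon\to0$. With (9) and Lemma 1, we conclude that
$$V_j\le V_j(\hat s)\le K_jm. \tag{10}$$
∎

## Appendix B: Proofs of Stage I

### A. Proof of Theorem 1

Inequality (6) is trivial if $l=0$. Otherwise, let $l=l_j$ and $k=\pi_i/l$. By (5), $k\le K_i$, so Lemma 2 gives
$$\pi_1\pi_2/l=kV_j\le K_jk\phi_i(k)\le B_i\le B_1.$$

At the proposed profile, $l\ge l_2=\phi_1(k^*)$, $\pi_1\ge k^*l$, and $\pi_2=K_2l$. Therefore
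$$B_1\ge\pi_1\pi_2/l\ge k^*K_2l\ge B_1.$$
Equality holds throughout, which gives the stated formulas.

Consider a deviation that leads to revenues $\pi_i'$ and lowest price $l'$. If $l'=0$, the deviator earns nothing, so let $l'>0$.

If supplier 1 deviates, then $\pi_2'=K_2l'$. So (6) gives $\pi_1'\le B_1/K_2=\pi_1$.

If supplier 2 deviates, then $\pi_1'\ge k^*l'$. So (6) gives $\pi_2'\le B_1/k^*=\pi_2$. ∎

### B. Proof of Proposition 2

The admissible laws form weakly compact metrizable sets. Profits are continuous by Proposition 1 and the continuity of $T_i$. A game with compact strategy sets and continuous payoffs has a mixed equilibrium [22].

Against any rival smoothing, the block $k\le K_i$ earns
$$W_i(l)\ge kl_j\ge k\phi(s_i^k;D)$$
by Lemma 1. Its cost is $\gamma_iH_i(k)$. ∎

### C. Proof of Theorem 2

Here $K_1=K_2=D$. Let $b=\max_i\tau_i(D)<1$. By (B3), every admissible curve equals $D$ on $(b,1]$, so all reaches are at most $b$. Define
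$$\Delta_j(m)=Dm-W_j(m),\qquad \eta(m)=m^2(1-b)/2.$$
Both functions are nonnegative and nondecreasing.

*Step 1: the loss from not being firm.* Suppose $s=D$ on $(b,1]$, $0<m\le b$, and $J(m;s,D)\le1$. We claim that
$$V_j(s)\le Dm-\eta(m)\Delta_j(m). \tag{11}$$

Under the bid (8), $U_j\le Dm$ everywhere, and $\Pr(P>b)\ge m(1-b)$. On the event $P>b$, supplier $j$ earns $\Delta_j(p)$ less at a price $p\le b$ than a supplier with constant curve $D$. So $U_j\le Dm-m(1-b)\Delta_j(m)$ on $[m,b]$.

With probability $\varepsilon=m(1-b)\Delta_j(m)/(2D)$, replace this bid by $(b,D)$. The resulting $U_j$ is at most

- $Dm-\Delta_j(m)$ on $[0,m]$;
- $Dm-m(1-b)\Delta_j(m)+\varepsilon D$ on $[m,b]$;
- $(1-\varepsilon)Dm$ on $(b,1]$.

Each bound is at most the right side of (11), which proves the claim.

With $x=s_j(m)$, equation (4) gives
$$\Delta_j(m)=m(D-x)+\lambda H_{Y_j}(x)\ge mH_{Y_j}(D).$$
Combining this with (1) and (11), for $m=\phi(s_i;D)>0$, yields
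$$V_j-\gamma_jT_j(Y_j)\le Dm-\gamma_jH_j(D)-\big(m\eta(m)-\gamma_j\big)H_{Y_j}(D). \tag{12}$$

Let $\beta=B_2/(2D)$. Choose $\gamma_0\le\beta/(2D)$ such that $\gamma_0\le m\eta(m)$ for all $m\ge\beta/D$. Then
$$g_i\ge B_i/D-\gamma_0D\ge\beta.$$

*Step 2: replies to a firm rival.* Suppose $Y_j\ge D$ almost surely. Then $V_i=0$, so $l=l_j$ and $V_j=Dl$. If $l>0$, put $x=s_i(l)$. Lemma 2 gives $l\le\phi_i(x)$. By (1) and (4), supplier $i$'s profit is at most
$$xl-\gamma_iH_i(x)-(\lambda-\gamma_i)H_{Y_i}(x)\ \le\ x\phi_i(x)-\gamma_iH_i(x)\ \le\ g_i. \tag{13}$$
If $l=0$, its profit is at most $0<g_i$.

*Step 3: proof of part 2.* In a pure equilibrium, both profits are at least $\beta$. Choose $j$ with $l=l_j$, and put $m=\phi(s_i;D)$. Then $Dm\ge V_j=\pi_j\ge\beta$.

Deviating to $Y_j^D$ gives profit at least $Dm-\gamma_jH_j(D)$. So (12) forces $H_{Y_j}(D)=0$, that is, $Y_j\ge D$ almost surely.

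Supplier $i$ earns at least $g_i$, so equality holds throughout (13). Hence $x$ attains $g_i$, $l=\phi_i(x)$, and $Y_i\ge x$ almost surely. We have $0<x<D$, because $g_i>0$ and $\phi_i(D)=0$. Since $q_{Y_i}(l)=x$, the firm level is exactly $x$. The revenues follow from (4).

*Step 4: proof of part 1.* By Step 2, supplier 1's block is a best reply. Put $m=\phi_1(k)$, so that $km\ge g_1\ge\beta$. Supplier 2's profit is
$$\Pi=Dm-\gamma_2H_2(D)\ge\beta/2.$$
Moreover,
$$k\Pi\ge Dg_1-\gamma_0D^2\ge B_1-2\gamma_0D^2. \tag{14}$$

By (12), no deviation of supplier 2 that leads to $l=l_2$ is profitable. Consider one that leads to $l=l_1$, with revenue $\pi'\ge\beta/2$. Put
$$k'=\pi'/l\in[\beta/2,D],\qquad m'=\min(l,\phi_2(k')).$$
We claim that
$$V_1\le D\phi_2(k')-\eta(m')\Delta_1(m').$$

If $m'=l$, this follows from $V_1=Dl-\Delta_1(l)$. Otherwise, take the curve $\hat s$ in (9), with $i=2$ and block size $k'$. It equals $D$ on $(b,1]$, so (10) and (11) give the claim.

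In both cases,
$$m'\ge V_1/D\ge kl/D\ge m_0:=\beta^2/(2D^2).$$
The block size $k$ lies in $\{k\in[0,D]:k\phi_1(k)\ge\beta\}$, a compact subset of $(0,D)$. By (B2),
$$\Delta_1(m')\ge(D-k)\min(m_0,\tau_1(k)).$$
Hence $k'\eta(m')\Delta_1(m')\ge c_0$ for some $c_0>0$ that depends neither on the costs nor on the deviation. Since $V_1=W_1(l)\ge kl$,
$$k\pi'=kk'l\le k'V_1\le B_2-c_0.$$
By (14), the deviation is unprofitable once we also require $\gamma_0\le c_0/(2D^2)$. ∎

### D. Proof of Theorem 3

We omit supplier indices on the primitives. As $x\downarrow0$,
$$H(x)\sim\frac{xF(x)}{\alpha+1},\qquad \mathbb E[X\mid X\le x]=x-\frac{H(x)}{F(x)}\sim\frac{\alpha x}{\alpha+1}.$$
Thus $\tau(k)\sim\rho\lambda F(k)$ under both technologies. Let $D<\kappa$ and write $\tau=\tau(D)$. Then $\lambda F(D)\le\tau<1$ and $D\tau\sim\rho N$.

*Lower bound on profit.* For $0<k<D$, (B2) gives
$$J(m;s^k,D)\ge\frac{D-k}{k}\Big(\frac1m-\frac1{\tau(k)}\Big),\quad\text{so}\quad \phi(s^k;D)\ge\Big(\frac1{\tau(k)}+\frac k{D-k}\Big)^{-1}.$$
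Take $k=(1-\delta)D$ with $\delta$ fixed. By Proposition 2, each equilibrium profit is at least
$$(1-\delta)^{\alpha+1}\rho N-\gamma H(D)-o(N).$$
Since $\delta$ is arbitrary, each profit is at least $D\tau-\gamma H(D)-o(N)$.

*Upper bound on profit.* By (B3), the bid $(\tau,D)$ is allowed under every admissible smoothing. So $l\le\tau$. Fix a pair of smoothings, and put $x=s_i(\tau)$ and $\Gamma=D\tau-\pi_i$. By (4),
$$\Gamma\ge\tau(D-x)+\lambda H_{Y_i}(x)\ge0.$$
By (1) and the convexity of $H$,
$$T(Y_i)\ge H(D)-F(D)(D-x)-H_{Y_i}(x)\ge H(D)-\Gamma/\lambda.$$
So the profit is at most $D\tau-\gamma H(D)-(1-\gamma/\lambda)\Gamma$.

Take expectations in any equilibrium and compare the two bounds. We obtain $\mathbb E\Gamma=o(N)$, uniformly over equilibria. This gives the stated revenue and profit. The bill is at least the sum of the revenues.

*The market without storage.* The bid $(\lambda F(D),D)$ is allowed, so $0<l\le\lambda F(D)<1$, where positivity follows from Lemma 1. Each revenue is therefore at most
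$$\lambda\big(DF(D)-H(D)\big)\sim\frac{\alpha}{\alpha+1}N.$$

By fact (b) of Appendix A and continuity, $s_1(l)+s_2(l)\ge D$. So nothing is bought from the grid. By convexity, the total expected penalty is at most $\lambda H(D)\sim N/(\alpha+1)$. The bill is the sum of the revenues and this penalty, which gives the remaining entry of the table.

*Comparison.* All three comparisons are strict, because $\rho\ge1$ and $\gamma<\lambda$. Under the flexible technology, the limiting revenue ratio is at least $(1+1/\alpha)^{\alpha+1}>e$. Also,
$$\rho>e^{\alpha/(\alpha+1)}>\frac{2\alpha+1}{\alpha+1},$$
so the limiting bill ratio exceeds $2$. ∎

### E. Proof of Proposition 3

Take $D=1$ and $\lambda=5/3$. Let $X_1$ equal $0$ with probability $3/4$ and $2$ otherwise. Let $X_2$ equal $0$ with probability $3/10$ and $1$ otherwise. Approximate these laws weakly by laws with positive densities on $[0,2]$ and $[0,1]$.

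The limiting supply curves on $(0,1]$ are as follows. Supplier 1 offers $0$ without storage and $1/2$ with it. Supplier 2 offers $\mathbf 1\{p>1/2\}$ without storage and $7/10$ with it. Values converge by Step 5 in the proof of Proposition 1. Against a constant curve $K$, the value is $w_i(1,D-K)$.

If supplier 1 does not invest, then $\pi_1\le W_1(1)\to0$. Also $V_2\le\pi_2\le W_2(1)$, and the two bounds have the same limit.

If only supplier 1 invests, then $V_2\to1/4$, $l_2\to3/4$, and $\limsup l_1\le1/2$. If both invest, then $l_1\to3/5$ and $l_2\to5/7$.

The limiting revenues $(\pi_1,\pi_2)$ are therefore:

| | Supplier 2 invests | Supplier 2 does not |
|---|---|---|
| Supplier 1 invests | $(5/14,\ 1/2)$ | $(3/8,\ 1/4)$ |
| Supplier 1 does not | $(0,\ 7/10)$ | $(0,\ 1/2)$ |

Choose $C_1\in(5/14,3/8)$ and $C_2\in(1/5,1/4)$. Supplier 1 strictly prefers the action opposite to its rival's. Supplier 2 strictly prefers the same action as its rival. These strict preferences persist for close approximations, so there is no pure equilibrium. ∎

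## Appendix C: Proofs of the Oligopoly Model

**Lemma 3 (a supplier that is served last).** In every Stage II equilibrium, some supplier $m$ satisfies
$$\pi_m\le\mathbb E\,w_m\Big(1,\big(D-\textstyle\sum_{j\ne m}s_j(P_j)\big)^+\Big).$$

*Proof.* Let $u$ be the highest point of the price supports. The claim is trivial if $u=0$. Let $A$ be the set of suppliers with an atom at $u$.

If $A$ is empty, some supplier has optimal bids with prices tending to $u$. Along these bids, it is served last with probability tending to one. The claim follows.

Otherwise, let $R$ be the demand left by the suppliers outside $A$. It is independent of the bids in $A$. When all members of $A$ bid $u$, each $m\in A$ must almost surely earn $w_m(u,R)$, since otherwise a slight undercut would be profitable. So each sells at least $\min(s_m(u),R)$.

These sales sum to at most $R$, and each $s_m(u)$ is positive. Hence, almost surely, either $|A|=1$, or $R=0$, or $\sum_{m\in A}s_m(u)\le R$. In each case, any $m\in A$ satisfies
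$$w_m(u,R)=w_m\Big(u,\big(R-\textstyle\sum_{j\in A\setminus\{m\}}s_j(u)\big)^+\Big).$$
A bid at $u$ earns at most $\mathbb E\,w_m(u,R)$. The claim follows from the monotonicity of $w_m$ and of the curves $s_j$. ∎

### Proof of Theorem 4

*Part 1.* A slight undercut earns nearly $W_i(1)$. So each supplier must almost surely sell at least $s_i(1)$, and $\sum_is_i(1)\le D$. All terms are positive and $n\ge2$, so each is below $D$. Thus
$$s_i(1)=q_{Y_i}(1)\ge Q_{Y_i}(1)\ge\kappa_i.$$

*Part 2.* Since $k_j\ge\kappa_j$, we have $\tau_j(k_j)\ge1$. So each block has the constant curve $k_j$ on $(0,1]$. The bids $(1,k_j)$ give each supplier its largest possible revenue, so they form an equilibrium.

Supplier $i$'s profit is $G(k_i)$, where $G(x)=x-\gamma_iH_i(x)$. The function $G$ is nondecreasing on $[0,k_i]$, because $\gamma_iF_i(k_i)\le1$.

Let $i$ deviate to $Y$, and fix any subsequent equilibrium. By (1),
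$$\lambda H_Y(x)+\gamma_iT_i(Y)\ge\gamma_iH_i(x)\quad\text{for all }x. \tag{15}$$
By (3) and (15), the deviation is unprofitable whenever $\pi_i\le w_i(1,k_i)$.

Let $a$ be the lowest point of $i$'s price support, so $\pi_i\le W_i(a)$. If $s_i(a)\le k_i$, then $W_i(a)\le w_i(1,k_i)$, and we are done.

Suppose instead that $s_i(a)=k_i+z$ with $z>0$. Then $a>0$. Each rival $j$ can earn nearly $ak_j$ by bidding just below $a$. So its price is almost surely positive, and $s_j(P_j)=k_j$.

Take $m$ from Lemma 3. If $m=i$, then again $\pi_i\le w_i(1,k_i)$. If $m\ne i$, then $0<ak_m\le(k_m-z)^+$. So $a\le1-z/\bar k$, where $\bar k=\max_jk_j$. By (4), (15), and the convexity of $H_i$, the deviation profit is at most
$$\Big(1-\frac z{\bar k}\Big)(k_i+z)-\gamma_iH_i(k_i+z)\le G(k_i)+z\Big(1-\frac{k_i}{\bar k}-\gamma_iF_i(k_i)\Big)\le G(k_i).$$
Every subgame has an equilibrium by Proposition 1, which completes part 2.

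*Part 3.* The first claim is part 2 with $k_i=d$.

Without storage, let $p_0=\lambda F(d)$, and let $s$ be the common supply curve. A bid at $p_0$ is always sold in full, because every offer at a price up to $p_0$ is at most $d$. It earns $v=Q(p_0)>0$, which does not depend on $n$. Hence all equilibrium prices are at least $p_0$, all offers are at least $d$, and the whole demand is served locally.

Take $m$ from Lemma 3, and put $S=\sum_{j\ne m}(s(P_j)-d)$. The lemma gives $\Pr(S<d)\ge v/\bar X$. The summands are independent and lie in $[0,\bar X]$, so $\operatorname{Var}S\le\bar X\,\mathbb ES$. If $\mathbb ES>d$, Chebyshev's inequality gives
$$\frac v{\bar X}\le\frac{\bar X\,\mathbb ES}{(\mathbb ES-d)^2}.$$
Thus $\mathbb ES$ is bounded independently of $n$ and of the equilibrium.

Fix $\varepsilon\in(0,1-p_0)$. Since $q$ is strictly increasing, the expected number of bids above $p_0+\varepsilon$ is $O(1)$. Each such bid sells at most $\bar X$. So the expected average price lies between $p_0$ and $p_0+\varepsilon+O(1/n)$. ∎

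## References

[1] D. Zhao, H. Wang, J. Huang, and X. Lin, "Storage or no storage: Duopoly competition between renewable energy suppliers in a local energy market," *IEEE J. Sel. Areas Commun.*, vol. 38, no. 1, 2020. arXiv:1910.02744.

[2] E. Bitar, R. Rajagopal, P. Khargonekar, K. Poolla, and P. Varaiya, "Bringing wind energy to market," *IEEE Trans. Power Syst.*, vol. 27, no. 3, 2012.

[3] E. Bitar, P. Khargonekar, and K. Poolla, "On the marginal value of electricity storage," arXiv:1612.01617.

[4] D. Zhao, A. Botterud, and M. Ilic, "Uniform pricing vs pay as bid in 100%-renewables electricity markets: A game-theoretical analysis," *ACM e-Energy*, 2023.

[5] D. Kreps and J. Scheinkman, "Quantity precommitment and Bertrand competition yield Cournot outcomes," *Bell J. Econ.*, vol. 14, 1983.

[6] D. Acemoglu, K. Bimpikis, and A. Ozdaglar, "Price and capacity competition," *Games Econ. Behav.*, vol. 66, 2009.

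[7] J. Taylor, J. Mathieu, D. Callaway, and K. Poolla, "Price and capacity competition in balancing markets with energy storage," arXiv:1503.06851.

[8] N. Boccard and X. Wauthy, "Bertrand competition and Cournot outcomes: Further results," *Econ. Lett.*, vol. 68, 2000.

[9] J. Gelman and S. Salop, "Judo economics: Capacity limitation and coupon competition," *Bell J. Econ.*, vol. 14, 1983.

[10] B. Allison and J. Lepore, "Price competition with decreasing returns-to-scale: A general model of Bertrand–Edgeworth duopoly," working paper.

[11] R. Siegel, "All-pay contests," *Econometrica*, vol. 77, 2009.

[12] D. Monderer and L. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[13] A. Kolotilin, T. Mylovanov, and A. Zapechelnyuk, "Censorship as optimal persuasion," *Theor. Econ.*, vol. 17, 2022.

[14] M. Armstrong and J. Zhou, "Consumer information and the limits to competition," *Amer. Econ. Rev.*, vol. 112, 2022.

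[15] J. Cruise, L. Flatley, and S. Zachary, "Impact of storage competition on energy markets," arXiv:1606.05361.

[16] J. Anunrojwong, S. Balseiro, O. Besbes, and B. Xu, "Battery operations in electricity markets: Strategic behavior and distortions," arXiv:2406.18685.

[17] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660.

[18] R. Sioshansi, "When energy storage reduces social welfare," *Energy Econ.*, vol. 41, 2014.

[19] M. Baye and J. Morgan, "A folk theorem for one-shot Bertrand games," *Econ. Lett.*, vol. 65, 1999.

[20] P. Reny, "On the existence of pure and mixed strategy Nash equilibria in discontinuous games," *Econometrica*, vol. 67, 1999.

[21] P. Monteiro and F. Page, "Uniform payoff security and Nash equilibrium in compact games," *J. Econ. Theory*, vol. 134, 2007.

[22] I. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

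[23] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.
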